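# A Short Proof of a Corrected Recommendation Bound for Contextual Constrained Dose-Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lee, Shen, Jordon and van der Schaar (2020) states that their algorithms C3T-Budget and C3T-Budget-E recommend a wrong dose with probability exponentially small in the number of patients. We show that this is false as printed, so it cannot be proved at its printed strength. We give a short proof of a corrected theorem for the same algorithms. With exploration coefficient $c$ and $n$ treated patients, the error exponent is at least of order $\min\{n,c\log n\}$, and a two-dose instance shows that this order cannot be improved. For a budget $B$, the claimed exponential decay is recovered whenever $c\ge B/\log B$. The proof consists of one concentration inequality and one comparison of two indices. The accompanying safety theorem also needs a correction, which follows from the same inequality.

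## 1 INTRODUCTION

A dose-finding trial with heterogeneous patients must identify the most effective safe dose for each subgroup while treating a limited number of people. Lee et al. (2020) model this as a contextual constrained clinical trial (C3T). They propose two algorithms, jointly called C3T-Budgets, which screen doses for toxicity, select a dose by an upper confidence bound (UCB), and admit patients through a linear program. The objective is a correct final recommendation, and the main guarantee, their Theorem 2, reads
$$
\mathbb P[\hat k_s^*\ne k_s^*]\le M_{R1}e^{-M_{R2}N_s(T)}. \tag{1}
$$
Here $N_s(T)$ counts the patients of subgroup $s$. Their rate $M_{R2}$ does not depend on the size of the trial, and their $M_{R1}$ is at most linear in $N_s(T)$.

The published argument has two cases and five tail estimates, and it imports the analysis of UCB-E from Audibert et al. (2010). That step is invalid. It treats the exploration parameter as $cN_s(T)$, whereas the algorithms use $c\log N_s(t)$.

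In this paper, we replace the imported analysis with a deterministic observation. When the most frequently used dose is given for the last time, its exploration bonus is small. Efficacies lie in $[0,1]$, so no competing dose has a bonus that is larger by more than 1. Every competing dose has therefore been sampled often. We also treat "no dose" as an option of known efficacy, which merges the two cases. Table 1 summarizes the results.

**Table 1: Printed and Corrected Guarantees**

| Guarantee | Lee et al. (2020) | This paper |
|---|---|---|
| Recommendation error, fixed $c$ | Exponential in $n$ | Polynomial in $n$, and no better in general |
| Recommendation error, $c\ge B/\log B$ | Exponential in $n$ | Exponential in $n$, with different constants |
| Average toxicity above the threshold | Arbitrarily small at every horizon | $O(1/n)$, and no better in general |

### 1.1 Related Works

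In Kocsis and Szepesvári (2006), UCB1 is shown to sample every arm at least logarithmically often, and a polynomial error bound is deduced. Our proof follows this plan. Minimum sample counts for UCB are also studied in Tracà et al. (2015). We add a bound that covers all $c$ at once and allows for data-dependent screening and skipped patients. In Audibert et al. (2010), an exponential error bound is proved for UCB-E. However, that proof controls the sample counts from both sides and restricts the exploration parameter in terms of the unknown gaps. We need neither step.

In Bubeck et al. (2011), logarithmic cumulative regret is shown to preclude faster than polynomial decay of the recommendation error. This is the underlying reason that (1) fails, and our counterexample borrows their device of letting the best arm return only zeros.

The weighted toxicity estimator is also analyzed in Shen et al. (2020), and a similar estimator appears in Atan et al. (2015). The cancellation of weights in our Lemma 2 comes from this line of work and from Lee et al. (2020). The exponential bound of Shen et al. concerns the maximum tolerated dose, which requires no comparison of efficacies. Our Lemma 1 is a standard line-crossing inequality (Blackwell, 1997; Howard et al., 2020), which we reprove. We know of no earlier correction or alternative proof of (1).

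## 2 THE C3T MODEL

Patients from $S$ subgroups arrive over $T$ rounds, and at most $B\ge2$ of them can be treated. We fix one subgroup and drop its index. Dose $k\in\{1,\dots,K\}$ has Bernoulli efficacy with mean $q_k$ and Bernoulli toxicity with mean $p_k=p_k(a^*)$, where
$$
p_k(a)=b_k^{\,a},\qquad b_k=\tfrac12(1+\tanh u_k)\in(0,1),
$$
and $u_k$ is the dose level. The unknown $a^*$ lies in an interval $\mathcal A=[a_-,a_+]\subset[0,\infty)$. Boundedness of $\mathcal A$ is already forced by Assumption 1 of Lee et al. On $\mathcal A$ we have
$$
|p_k'(a)|\ge\lambda:=\min_l b_l^{\,a_+}\log(1/b_l)>0 .
$$

Dose $k$ is *safe* if $p_k\le\zeta$, for a given $\zeta\in(0,1)$. With $a_k=\log\zeta/\log b_k$,
$$
p_k(a)\le\zeta\iff a\ge a_k. \tag{2}
$$

We draw the outcomes in advance. The doses have independent i.i.d. sequences of (efficacy, toxicity) pairs, and the $r$-th patient given dose $k$ receives the $r$-th pair of its sequence.

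## 3 C3T WITH LIMITED BUDGET

### 3.1 Problem Formulation

Let $\theta\in[0,1]$ be the minimum efficacy threshold. We regard "no dose" as option $0$, with true and empirical efficacy both equal to $\theta$. The optimal recommendation $k^*$ then maximizes $q_k$ over option $0$ and the safe doses, with ties resolved against option $0$.

Let $\Delta\in[0,1]$ be the gap between the best and second best of these options, with $\Delta=1$ if no dose is safe. Let $\Gamma=\min_k|a^*-a_k|$.

Let $N\le B$ be the number of treated patients in the subgroup. Since $N$ is random, we read (1) as a bound on $\mathbb P[\hat k\ne k^*,\,N\ge n]$, where $\hat k$ is the recommendation. This agrees with (1) when $N$ is deterministic. Section 5.2 shows that the restriction on $N$ cannot be dropped.

### 3.2 C3T-Budgets

After $i$ patients of the subgroup have been treated, let $N_k(i)$, $\bar q_k(i)$ and $\bar p_k(i)$ be the sample count, empirical efficacy and empirical toxicity of dose $k$. The first $K$ patients receive doses $1,\dots,K$. For $i\ge K$, define
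$$
\hat a_k(i)=\operatorname*{argmin}_{a\in\mathcal A}|p_k(a)-\bar p_k(i)|,\qquad
\hat a(i)=\sum_{k=1}^K\frac{N_k(i)}{i}\,\hat a_k(i),
$$
$$
\hat q_k(i)=\bar q_k(i)+\sqrt{\frac{c\log\nu_i}{N_k(i)}},\qquad
\alpha(\nu)=CK\left(\frac{\log(2K/\delta)}{2\nu}\right)^{\gamma/2}.
$$
Here $c,C,\gamma>0$ and $\delta\in(0,1)$ are parameters, and $\nu_i$ is the subgroup's patient counter when patient $i+1$ is treated. We use only $i\le\nu_i\le T$, so it may count either arrivals or treatments.

**Allocation.** Patient $i+1$ receives a dose maximizing $\hat q_k(i)$ among those satisfying
$$
p_k\big(\hat a(i)+\alpha(\nu_i)\big)\le\zeta\quad\text{and}\quad \hat q_k(i)\ge\theta. \tag{3}
$$
C3T-Budget-E omits the second test. An arrival is skipped if no dose passes, or if the linear program rejects it. Our upper bounds hold for every admission rule. The counterexamples use only that the linear program admits everyone when the remaining budget is at least the remaining time.

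**Recommendation.** The output $\hat k$ maximizes $\bar q_k(N)$ over option $0$ and the doses with $p_k(\hat a(N))\le\zeta$. If $N<K$, it may be arbitrary.

Two points in the original description require interpretation. Its final candidate set is undefined, and we use the one that appears in its proof. It also defines $N_s$ through arrivals but discusses the theorem in terms of accepted patients. We normalize $\hat a$ by treated patients, so that the weights sum to one.

### 3.3 Theoretical Analysis

The first two theorems are numbered as in Lee et al. (2020), and the proofs are in the supplementary material.

For safety, suppose that some dose is unsafe, as there is otherwise nothing to prove. Let $\Gamma_+=\min\{a_k-a^*:k\text{ unsafe}\}>0$. Let $p^+\le\zeta$ be the largest toxicity of a safe dose, or $0$ if there is none. Let $n_0\ge K$ be the least integer with
$$
\alpha(n_0)\le\frac{\Gamma_+}{2}\quad\text{and}\quad n_0\ge\frac{8K\log(2K/\delta)}{\lambda^2\Gamma_+^2}.
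$$

**Theorem 1.** *With probability at least $1-\delta$, C3T-Budgets give no unsafe dose after the first $n_0$ treated patients of the subgroup. On this event, if $N\ge1$, the average of $p_k$ over the $N$ allocated doses is at most $p^++n_0/N$.*

The next theorem is the corrected form of (1).

**Theorem 2.** *For all $c>0$, $T$, $B$ and $n>2K$, C3T-Budgets satisfy*
$$
\mathbb P[\hat k\ne k^*,\,N\ge n]\le
2K\exp\left(-\frac{\lambda^2\Gamma^2n}{4K^2}\right)
+2K\exp\left(-\frac{\Delta^2}{8}\min\left\{\frac n{2K},\,c\log\frac n{2K}\right\}\right). \tag{4}
$$
*Consequently, for all $n\ge0$,*
$$
\mathbb P[\hat k\ne k^*,\,N\ge n]\le M_{R1}e^{-M_{R2}n}, \tag{5}
$$
*where*
$$
M_{R1}=4K,\qquad M_{R2}=\min\left\{\frac{\lambda^2\Gamma^2}{4K^2},\frac{\kappa\Delta^2}{16K}\right\},\qquad \kappa=\min\left\{1,\frac{c\log B}{B}\right\}.
$$

The rate is positive unless the best option is tied or some dose has toxicity exactly $\zeta$. For $c\ge B/\log B$, both constants are independent of $B$ and $T$. This choice of $c$ requires no knowledge of the gaps.

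The last theorem shows that the factor $\kappa$ is unavoidable.

**Theorem 3.** *Let $S=1$, $K=2$, $\zeta=0.35$, $0\le\theta<1/4$, and*
$$
(b_1,b_2)=(0.1,0.2),\qquad\mathcal A=[1,2],\qquad a^*=\tfrac32,\qquad(q_1,q_2)=(\tfrac12,\tfrac34).
$$
*For all $c>0$ and $B=T=n\ge2$, C3T-Budgets satisfy*
$$
\mathbb P[\hat k\ne k^*,\,N=n]\ge2^{-7}\exp\big(-23\min\{n,c\log n\}\big).
$$

The exponent in (4) therefore has the right order in $n$ and $c$. We do not claim that its dependence on $K$ or on the gaps is optimal.

## 4 DISCUSSION

### 4.1 Exponential Decay Without Tuning to the Budget

Suppose that $c\log\nu_i$ in the index is replaced by $c\nu_i$, which is the scale implicitly used in the published argument. The proof of Theorem 2 applies with $ch$ in place of $c\log h$. It gives (5) with $\kappa=\min\{1,c\}$ for every $c>0$.

### 4.2 Other Dose-Toxicity Models

Lee et al. state their regularity condition in the form $|p_k(a)-p_k(a')|\ge C_1|a-a'|^{\gamma_1}$ with $\gamma_1>1$. For continuous decreasing curves satisfying it, Jensen's inequality gives the first bound in (7) below with $C_1|\hat a(i)-a^*|^{\gamma_1}$ on the left. With $a_k=p_k^{-1}(\zeta)$, Theorem 2 then holds with $C_1\Gamma^{\gamma_1}$ in place of $\lambda\Gamma$.

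## 5 COUNTEREXAMPLES

### 5.1 Recommended Dose Error Rates

On the instance of Theorem 3, any valid constants in (1) must satisfy
$$
M_{R2}\le23\kappa+\frac{\log(128M_{R1})}{n}.
$$
For fixed $c$ and $M_{R1}=O(n)$, the right side tends to zero. The printed $M_{R2}$ is positive and independent of $n$, so the printed theorem is false. For $\theta=0$, every arrival is treated and $N=n$ surely. The refutation thus does not depend on how $N_s(T)$ is interpreted.

Enlarging $c$ does not rescue the printed numerical constants either. Take $\theta=0$, and change the efficacies to $(\frac12+x,\frac12-x)$ or its reverse. The gap $2x$ between the doses enters the printed $M_{R2}$ only through denominators, so that rate stays bounded away from zero as $x\to0$. For a large fixed $n$, the printed bound is then below $1/4$ for all small $x$. However, the two trials can be coupled to coincide with probability at least $1-2xn$, and their optimal doses differ. For $x\le1/(4n)$, any algorithm errs with probability at least $1/4$ on one of them.

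### 5.2 Impact of Stalled Recruitment

Let $S=K=1$, $B=T$, $q_1>\theta$ and $a_-<a_1<a^*$, so that $k^*=1$. Choose an integer $r$ with $\alpha(r)<a_1-a_-$. With probability $p_1^r$, the first $r$ toxicity outcomes all equal 1. Then $\hat a$ stays at $a_-$, patient $r+1$ is never treated, and $\hat k=0$. The unrestricted error probability is therefore at least $p_1^r$ for every $B$ and $c$.

### 5.3 Toxicity Per Patient

Theorem 1 of Lee et al. asserts, for every $T$ and $\epsilon>0$, that the average toxicity is at most $\zeta+C\epsilon^\gamma$ with probability at least $1-\delta$. Take $S=1$, $K=B=T=2$, $\zeta=0.35$ and $(p_1,p_2)=(0.3,0.9)$. Each dose is given once, so the average is surely $0.6$. The assertion fails for small $\epsilon$.

Similarly, if $p_1=\zeta<p_2$ and $B=T\ge2$, the average over treated patients is surely at least $\zeta+(p_2-\zeta)/N$. A term of order $1/N$ in Theorem 1 is therefore necessary.

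## 6 CONCLUSION

We have shown that the printed recommendation and safety guarantees of C3T-Budgets fail, and we have proved corrected versions of optimal order in the sample size. The exponential recommendation bound holds with budget-independent constants when $c\log B$ is at least proportional to $B$, and in general only then. We have not examined the regret bound in the supplement of Lee et al., and our results do not bear on their simulations.

## References

Atan, O., Tekin, C., and van der Schaar, M. (2015). Global multi-armed bandits with Hölder continuity. In *AISTATS*.

Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. In *COLT*, pages 41–53.

Blackwell, D. (1997). Large deviations for martingales. In *Festschrift for Lucien Le Cam*. Springer.

Bubeck, S., Munos, R., and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412. arXiv:0802.2655.

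Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17. arXiv:1808.03204.

Kocsis, L. and Szepesvári, C. (2006). Bandit based Monte-Carlo planning. In *ECML*.

Lee, H.-S., Shen, C., Jordon, J., and van der Schaar, M. (2020). Contextual constrained learning for dose-finding clinical trials. In *AISTATS*. arXiv:2001.02463.

Shen, C., Wang, Z., Villar, S. S., and van der Schaar, M. (2020). Learning for dose allocation in adaptive clinical trials with safety constraints. In *ICML*. arXiv:2006.05026.

Tracà, S., Rudin, C., and Yan, W. (2015). Regulating greed over time in multi-armed bandits. arXiv:1505.05629.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

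---

# Supplementary Material

## A PRELIMINARIES

We use two textbook facts.

- If $Z\in[0,1]$ has mean $\mu$, then $\mathbb Ee^{x(Z-\mu)}\le e^{x^2/8}$ for all real $x$ (Hoeffding, 1963).
- A nonnegative supermartingale started at 1 ever reaches a level $y>0$ with probability at most $1/y$ (Ville, 1939).

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be i.i.d. Bernoulli with mean $\mu$, and let $\varepsilon,m>0$. With probability at least $1-2e^{-2\varepsilon^2m}$,*
$$
|Z_1+\dots+Z_r-r\mu|<\varepsilon\max\{r,m\}\quad\text{for all }r\ge1. \tag{6}
$$

*Proof.* Let $D_r=Z_1+\dots+Z_r-r\mu$. Both processes $\exp(\pm4\varepsilon D_r-2\varepsilon^2r)$ are nonnegative supermartingales started at 1. If (6) fails, one of them reaches $e^{2\varepsilon^2m}$. ∎

**Lemma 2.** *Let $\eta,h>0$. With probability at least $1-2K\exp(-\lambda^2\eta^2h/(2K))$, we have $|\hat a(i)-a^*|<\eta$ whenever $\max\{h,K\}\le i\le N$.*

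*Proof.* Apply Lemma 1 to the $K$ toxicity sequences, with $\varepsilon=\lambda\eta/2$ and $m=h/K$. The value $p_k(\hat a_k(i))$ is the projection of $\bar p_k(i)$ onto the interval $p_k(\mathcal A)$, which contains $p_k$. Hence $\lambda|\hat a_k(i)-a^*|\le|\bar p_k(i)-p_k|$, and
$$
\lambda|\hat a(i)-a^*|\le\frac1i\sum_kN_k(i)\,|\bar p_k(i)-p_k|
<\frac{\lambda\eta}{2i}\sum_k\Big(N_k(i)+\frac hK\Big)\le\lambda\eta. \tag{7}
$$
∎

## B PROOF OF THEOREM 1

Apply Lemma 2 with $\eta=\Gamma_+/2$ and $h=n_0$. With probability at least $1-\delta$, we have $\hat a(i)+\alpha(\nu_i)<a^*+\Gamma_+$ for all $n_0\le i<N$. By (2), every unsafe dose then fails the first test in (3). The allocated toxicities therefore sum to at most $n_0+Np^+$. ∎

## C PROOF OF THEOREM 2

We may assume $\Gamma,\Delta>0$, since otherwise both bounds exceed 1. Put
$$
h=\frac n{2K}>1,\qquad m=\frac14\min\{h,\,c\log h\}.
$$
Apply Lemma 2 with $\eta=\Gamma$, and apply Lemma 1 to the $K$ efficacy sequences with $\varepsilon=\Delta/2$. The failure probabilities add up to the right side of (4). Suppose that no failure occurs and that $N\ge n$. We show that $\hat k=k^*$.

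**Toxicity.** For $\max\{h,K\}\le i\le N$, we have $|\hat a(i)-a^*|<\Gamma$. By (2), the inequality $p_k(\hat a(i))\le\zeta$ holds exactly for the safe doses. Since $\alpha\ge0$, every safe dose also passes the first test in (3).

**Sample counts.** Let $j$ be a most frequently used dose, and let patient $i+1$ be the last to receive it. Then
$$
i\ge N_j(i)\ge N/K-1\ge2h-1>h.
$$
This patient repeats a dose, so $i\ge K$. Put $L=c\log\nu_i\ge c\log h$. A safe dose $k$ either has $\hat q_k(i)<\theta$, or it passes (3) and has $\hat q_k(i)\le\hat q_j(i)$. In both cases,
$$
\sqrt{\frac L{N_k(i)}}\le\hat q_k(i)\le\max\{\theta,\hat q_j(i)\}\le1+\sqrt{\frac Lh}.
$$
Dividing by $\sqrt L$ and using $L,h\ge4m$ gives
$$
N_k(i)^{-1/2}\le L^{-1/2}+h^{-1/2}\le m^{-1/2}.
$$
Thus $N_k(N)\ge m$ for every safe dose.

**Efficacy.** By (6), every safe dose now has $|\bar q_k(N)-q_k|<\Delta/2$, and option $0$ has no estimation error. By the toxicity step with $i=N$, these are exactly the options over which $\hat k$ maximizes. Hence $\hat k=k^*$, which proves (4).

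**Exponential form.** For (5), let $n\ge0$ and $h=n/(2K)$. If $n>B$, the event is empty. If $h\le e$, the right side is at least $4e^{-e/8}>1$. Otherwise $e<h\le B$. Since $(\log x)/x$ decreases on $[e,\infty)$, we have $\min\{h,c\log h\}\ge\kappa h$, and (4) gives (5). ∎

## D PROOF OF THEOREM 3

For $a\ge1$, we have $p_k(a)\le0.2<\zeta$. Both doses therefore pass every toxicity test, and $k^*=2$.

**Event for dose 1.** Let $E_1$ be the event that the first three efficacy outcomes of dose 1 equal 1, and that the remaining sequence satisfies (6) with $\varepsilon=1/4$ and $m=8$. By Lemma 1,
$$
\mathbb P[E_1]\ge\tfrac18(1-2/e)>\tfrac1{32}.
$$
On $E_1$, the first $r+3$ outcomes sum to at least $3+r/2-(r+8)/4>(r+3)/4$. Hence $\bar q_1>1/4>\theta$ throughout the trial. Dose 1 always passes (3), and $B=T$, so nobody is skipped and $N=n$.

**Event for dose 2.** Let $\ell=\min\{n,\lfloor16c\log n\rfloor+1\}$, and let $E_2$ be the event that the first $\ell$ efficacy outcomes of dose 2 equal 0. It is independent of $E_1$ and has probability $4^{-\ell}$.

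On $E_1\cap E_2$, dose 2 is given at most $\ell$ times. This is clear if $\ell=n$. Otherwise, after $\ell$ uses its index is at most $\sqrt{c\log n/\ell}<1/4$, which is below that of dose 1.

**Total bound.** On $E_1\cap E_2$ we have $\bar q_2(n)=0$, so $\hat k=1\ne k^*$. Since $\ell\le1+16\min\{n,c\log n\}$ and $16\log4<23$,
$$
\mathbb P[\hat k\ne k^*,\,N=n]\ge\frac{4^{-\ell}}{32}\ge2^{-7}\exp\big(-23\min\{n,c\log n\}\big).
$$
∎
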